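# Which Gradients Can Sketchy Skip? Lower Bounds and an Optimal Schedule for Subsampled Preconditioners

Claude

*Autonomous unpublished manuscript*

## Abstract

Sketchy compresses a matrix preconditioner with the Frequent Directions (FD) sketch, and in its experiments the sketch receives only every tenth gradient. The accompanying theory lets the preconditioner lag but still counts every gradient. We show that this theory cannot be extended to discarded gradients. For any schedule whose gaps are predictable on a constant fraction of rounds, we construct a single convex function of two variables on which regret is linear. This covers unbiased randomized schedules, such as observing one uniformly random round per block. On smooth, well-conditioned problems, observing every $s$-th gradient costs a factor exponential in $s$, and our upper and lower exponents differ by one. In contrast, independent coin flips recover the full-matrix AdaGrad bound up to a constant factor and a horizon-free additive term. At fixed rank, they are optimal among all schedules.

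## 1 Introduction

Matrix preconditioners such as full-matrix AdaGrad [2] and Shampoo [3] are too expensive to recompute at every step of deep learning training, so implementations refresh them only occasionally [4]. There are two ways to do this. A *stale* preconditioner accumulates every gradient and postpones the matrix root. A *subsampled* preconditioner never sees most gradients, although all of them move the iterate.

Feinberg et al. [1] introduced Sketchy, which stores the covariance as a low-rank FD sketch [5]. An FD update accumulates and factorizes in one operation, so their experiments use subsampling, with period ten [1, Sec. 6]. The analysis they offer in support concerns staleness [1, App. G].

One might expect the difference to matter only against an adversary who changes the loss on the skipped rounds. Is subsampling safe when the objective never changes? We find that the answer depends on whether the skips can be predicted.

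- **A fixed convex function can detect when it is being observed.** It forces linear regret under periodic, jittered and stratified schedules, without knowing their random choices (Sec. 4.1).
- For smooth losses, **the price of periodic subsampling is exponential in the period**, even at constant condition number (Sec. 4.2).
- **Independent coins restore the AdaGrad guarantee**, with no conditioning assumption and no logarithmic factor. We also characterize the schedules that keep regret sublinear against adaptive losses (Sec. 4.3).

## 2 Setting and Definitions

**Regret and Optimization.** In round $t\le T$, the learner plays $x_t$ in a compact convex set $\mathcal K\subset\mathbb R^d$ of diameter $D$ and receives a subgradient $g_t$ of a convex loss $f_t$. Unless stated otherwise, $\|g_t\|\le1$. Write $G_t=\sum_{i\le t}g_ig_i^\top$, $\|v\|_H^2=v^\top Hv$, and
$$\mathrm{Regret}_T=\sum_{t=1}^Tf_t(x_t)-\min_{x\in\mathcal K}\sum_{t=1}^Tf_t(x).$$
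For a *fixed function* $f_t=f$ with minimum $f^*$ on $\mathcal K$, the average iterate $\bar x$ satisfies $\mathrm{Regret}_T\ge T(f(\bar x)-f^*)$.

**Sketching with Skipped Gradients.** Alg. 1 is Sketchy AdaGrad with a bit $b_t$ that decides whether the sketch sees $g_t$. Like the Shampoo and step-skipping algorithms of [1], it starts from a positive ridge, which may be arbitrarily small.

> **Algorithm 1: Subsampled Sketchy AdaGrad**
>
> Input: step size $\eta$, ridge $\varepsilon>0$, rank $2\le\ell\le d$, and $x_1\in\mathcal K$. Set $\bar G_0=0$. For $t=1,\dots,T$:
> 1. Play $x_t$ and receive $g_t$.
> 2. If $b_t=0$, set $\bar G_t=\bar G_{t-1}$ and $\rho_t=0$.
> 3. If $b_t=1$, let $\rho_t$ be the $\ell$-th eigenvalue of $\bar G_{t-1}+g_tg_t^\top$ and let $P_t$ project onto its top $\ell$ eigenvectors. Set $\bar G_t=\bar G_{t-1}+g_tg_t^\top-\rho_tP_t$.
> 4. Set $\tilde G_t=\bar G_t+(\varepsilon+\sum_{i\le t}\rho_i)I$ and $H_t=\tilde G_t^{1/2}$.
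> 5. Set $x_{t+1}=\arg\min_{x\in\mathcal K}\ \langle g_t,x\rangle+\frac1{2\eta}\|x-x_t\|_{H_t}^2$.

Two quantities recur:
$$\gamma=\eta/\sqrt\varepsilon,\qquad w=\min\{D,\gamma\}.$$
Here $\gamma$ is the effective step size before any gradient is observed. Low-dimensional examples are embedded in $\mathbb R^d$ by padding with zeros.

**Schedules.** A *schedule* is a probability law for $(b_1,\dots,b_T)$. Losses are *adaptive* if $f_t$ and $g_t$ may depend on $b_1,\dots,b_{t-1}$ and on randomness independent of the schedule. Four natural schedules observe about one gradient in $s$.

- *Periodic:* rounds $1,s+1,2s+1,\dots$
- *Jittered:* round 1, followed by independent gaps uniform on the integers in $[s/2,3s/2]$.
- *Stratified:* one uniformly random round in each block of $s$.
- *Independent:* each round separately with probability $1/s$.

We measure predictability by a game. A player watches the bits and, before any round, may *claim* the next $j$ rounds. Claims may not overlap or extend past $T$. A claim succeeds if all its rounds are skipped, and the game ends at the first failure. The *hiding number* $W_j$ is the largest achievable expected number of successful claims.

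A round $t<T$ is *blind* if $b_t=b_{t+1}=0$ is certain given $b_1,\dots,b_{t-1}$. Claiming the blind rounds of one parity gives
$$W_2\ge\tfrac12\,\mathbb E\,\#\{\text{blind rounds}\}.\tag{1}$$

## 3 Related Work

**Table 1.** Regret with $D$ treated as a constant. Here $\Omega_\ell=\min_{k<\ell}\sum_{i>k}\lambda_i(G_T)/(\ell-k)$. The smooth row is for $\gamma\ge16$, fixed $\ell$ and $\eta$, and large $T$.

| Reference | Gradients observed | Losses | Regret |
|---|---|---|---|
| Sketchy [1] | all | adaptive | $\operatorname{tr}G_T^{1/2}+\sqrt{d(d-\ell)\Omega_\ell}$ |
| FTSL [7] | all | adaptive | $\operatorname{tr}G_T^{1/2}+\sqrt{\Omega_\ell}$ |
| Epoch AdaGrad [1] | all, stale root | well-conditioned $G_t$ | $\log T\cdot\operatorname{tr}G_T^{1/2}$ |
| Cor. 3 | periodic, jittered or stratified | fixed | $\Omega(wT)$ |
| Thms. 4 and 5 | periodic | fixed or i.i.d., smooth | $\Theta(\gamma)^{2s-O(1)}\sqrt T$ |
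| Thm. 6 | independent | adaptive | $\operatorname{tr}G_T^{1/2}+\sqrt{s\varepsilon}+s\ell w$ |

### 3.1 Stale Preconditioners

Feinberg et al. [1, App. G] state a logarithmic overhead for staleness when $G_t$ is well conditioned and grows by a bounded factor between refreshes. Nam and Ahn [6] bound the effect of the refresh interval on Shampoo's discounted regret. We know of no earlier analysis of Alg. 1. A small example already shows that good conditioning of $G_t$ does not protect it.

**Observation 1.** *Run Alg. 1 on $\mathbb R^2$ with any even period, starting from $(0,\gamma/2)$, on*
$$f(z,y)=\max\{-z,\ z+|y|-\gamma/2\},$$
*with ties resolved toward the first piece. Every iterate satisfies $f(x_t)-f^*\ge\gamma/4$, although $G_{4m}=m\operatorname{diag}(4,2)$ for every $m$.*

*Proof.* See Sec. A.1. ∎

This example relies on a tie and on a known period. Thm. 2 needs neither.

### 3.2 Sketching- and Sampling-based Approaches

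Yang et al. [7] remove the dimension factor from Sketchy's bound with a primal-dual method. They also save decompositions by buffering, but every gradient enters their sketch. Online row sampling [8, 9] discards rows only after computing their leverage scores, whereas a schedule decides without looking at the gradient.

Independent sampling is standard in label-efficient prediction [10]. The principle that memoryless inspection cannot be anticipated is classical in queueing [11]. Our upper bound applies this principle to a sketched matrix preconditioner whose ridge may be arbitrarily small.

### 3.3 Hard Instances

Reddi et al. [12] make Adam fail using rare large gradients drawn from varying losses. Our main examples use one function and exact gradients. The idea of storing random history in the iterate, where a convex function can decode it, comes from generalization lower bounds for gradient descent [13, 14]. There the history enters through the sampled losses, while here it enters only through the optimizer's step sizes. Our smooth example uses a one-sided version of Nesterov's chain quadratic [15].

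## 4 Algorithms and Main Theorems

The lower bounds share a mechanism. All observed gradients lie on one line, so the sketch stores them exactly and no mass escapes. The step size off that line therefore stays at $\gamma$. The objective then sends the iterate off the line and brings it back between observations.

### 4.1 Predictable Schedules

**Theorem 2.** *Let $\mathcal K=[-1,1]\times[0,1]$ and $x_1=0$. Fix any $T,\eta,\varepsilon,\ell$ and any schedule.*

*(a) There is a convex function $f$, 1-Lipschitz on $\mathcal K$, on which Alg. 1 satisfies*
$$\mathbb E\,\mathrm{Regret}_T\ \ge\ T\,\mathbb E[f(\bar x)-f^*]\ \ge\ \frac{wW_2}{12}.$$

*(b) Suppose that $\eta\le1/(6r)$ and that, almost surely, $b_1=1$ and every $r$ consecutive rounds before $T$ include a blind round. Then there is such a function for which, almost surely,*
$$\min_{t\le T}f(x_t)-f^*\ge\frac{w}{600\,r}.$$

*In both parts, $f$ is chosen before the bits are drawn, and the bound holds for every choice of subgradients.*

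*Proof.* See Sec. A.2. ∎

**Corollary 3.** *In the setting of Thm. 2, with absolute implied constants:*

1. *For $s\ge5$ and $T\ge2s$, the periodic, jittered and stratified schedules each have expected regret $\Omega(wT)$ on some fixed function. So does every deterministic schedule with at most $T/3$ observations.*
2. *For $8\le s\le T$, every schedule with at most $T/s$ expected observations has expected regret $\Omega(ws)$ on some fixed function.*

*Proof.* See Sec. A.3. ∎

The schedules in the first item can attain $O(\sqrt T)$ regret only if $\gamma=O(1/\sqrt T)$. Since $\eta H_t^{-1}\preceq\gamma I$, this caps the step size in every direction at the order used by plain gradient descent. The periodic and jittered schedules also fall under Thm. 2(b) with $r=2s$, so for small $\eta$ returning the best iterate does not help.

### 4.2 Smooth Losses

Smoothness limits how quickly an unobserved gradient can grow, so it restores convergence. The permitted growth is exponential, however, and a well-conditioned function can realize it in every period.

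**Theorem 4.** *Let $s\ge3$ and $\gamma\ge16$, and use the periodic schedule. For each statement below, there are a polytope $\mathcal K\subset\mathbb R^s$ of diameter at most $\sqrt s$, a starting point, and a convex function $f$ for which it holds. The function is 11-smooth, and on $\mathcal K$ it is $\frac12$-strongly convex with $\|\nabla f\|\le12\sqrt s$.*

*(a) Every iterate in the first $\lfloor\eta^2\gamma^{2s-4}\rfloor$ periods satisfies $f(x_t)-f^*\ge1/(70s^4)$.*

*(b) For any prescribed horizon $T=sK$,*
$$\mathrm{Regret}_T\ge\min\Big\{K,\ \tfrac16\,\eta\,\gamma^{2s-3}\sqrt K\Big\}.$$

*Proof.* See Sec. A.4. ∎

**Theorem 5.** *Let the losses be i.i.d., convex and $L$-smooth, with gradient norms at most $B$ on $\mathcal K$. Put $M=\sum_{j=0}^{s-1}(1+\gamma L)^{2j}$. Under the periodic schedule with $T=sK$,*
$$\mathbb E\,\mathrm{Regret}_T\le\Big(\frac{D^2}{2\eta}+\eta M\Big)B\sqrt{\ell K}+\frac{D^2}{2\gamma}+\frac{\gamma\ell MB^2}{2}.$$

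*Proof.* See Sec. A.6. ∎

Thus the exponent of $\gamma$ in the coefficient of $\sqrt K$ lies between $2s-3$ and $2s-2$. For period ten, it lies between 17 and 18. For i.i.d. linear losses $M=s$, so the phenomenon does not appear in that model.

### 4.3 Unpredictable Schedules

**Theorem 6.** *Under the independent schedule with $\eta=D/\sqrt{2s}$, for every $\varepsilon>0$ and all adaptive losses,*
$$\mathbb E\,\mathrm{Regret}_T\le(1+\sqrt2)\,D\min\Big\{\mathbb E\operatorname{tr}G_T^{1/2},\ \sqrt{\ell T/2}\Big\}+D\sqrt{s\varepsilon/2}+10\,s\ell w.$$

*Proof.* See Sec. A.7. ∎

On the rectangle of Thm. 2, with $\ell$ fixed, $\varepsilon\le1$ and $s\le T$, this bound is $O(\sqrt T+sw)$. By Cor. 3 and the standard $\Omega(\sqrt T)$ lower bound [18], no schedule with the same expected number of observations improves on it by more than a constant factor. As $\varepsilon\to0$ we have $w=D$. In that regime, $\Theta(\sqrt T)$ observed gradients are necessary and sufficient for $O(\sqrt T)$ regret.

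For adaptive losses, the hiding number identifies every schedule that keeps regret sublinear.

**Theorem 7.** *Fix $d,\ell,\eta,\varepsilon$, with $\mathcal K$ and $x_1$ as in Thm. 2. For every schedule, the worst-case expected regret over adaptive losses is $\Omega(W_1)$ and $O\big(T^{2/3}(1+W_1)^{1/3}\big)$. In particular, it is $o(T)$ if and only if $W_1=o(T)$.*

*Proof.* See Sec. A.8. ∎

### 4.4 Shampoo and Exponential Weights

Sketchy Shampoo preconditions with $\tilde L_t^{1/4}\otimes\tilde R_t^{1/4}$, where each factor is a compensated FD sketch with ridge $\varepsilon I$.

**Corollary 8.** *Observation 1, Thm. 2, Cor. 3 and Thm. 4 also hold for subsampled Sketchy Shampoo, with $x$ placed on the diagonal of a matrix. Under the independent schedule, with gradients of rank at most $r_0$ and $\eta=D/\sqrt{2r_0}$, that algorithm satisfies*
$$\mathbb E\,\mathrm{Regret}_T\le(s+1)\sqrt{2r_0}\,D\ \mathbb E\big[\operatorname{tr}\tilde L_T^{1/4}\operatorname{tr}\tilde R_T^{1/4}\big].$$
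*For either algorithm, suppose the sketch is discounted by $\beta_2<1$ at each observation and the ridge is held fixed. Then the stall in Thm. 4(a) is permanent whenever $(1-\beta_2)^{-1}\le\eta^2\gamma^{2s-4}$.*

*Proof.* See Sec. A.9. ∎

## 5 Discussion

Stratified and independent sampling both observe each round with probability exactly $1/s$. They differ in the conditional probability given the past, which for stratified sampling drops to zero once the block's observation has been made. The iterate records that event, because the observation changes the step size. An unbiased schedule is therefore not enough, even in deterministic optimization.

Our examples rule out guarantees, but they do not show that the experiments of [1] were affected. Those runs also use momentum and grafting, which we do not analyze. The function in Thm. 2 depends on the horizon, may have exponentially many pieces, and reads the iterate at high precision. The function in Thm. 4(a) has only $O(s)$ terms and depends on $s$ alone.

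## 6 Conclusion

Sketchy's guarantee survives discarding almost all gradients when the discards are unpredictable. It fails on a single convex function when they are predictable. Replacing the period counter by a coin gives an optimal schedule at the same expected cost.

Three questions remain open: the exact exponent in Sec. 4.2, whether the factor $\ell$ in the last term of Thm. 6 is needed, and which schedules with only isolated predictable skips are safe on fixed functions.

## A Proof details

The lower bounds use one fact about the sketch. If all gradients observed so far are multiples of the first coordinate vector, then no mass has escaped, because $\ell\ge2$. Hence
$$H_t=\operatorname{diag}\big(\sqrt{S_t},\sqrt\varepsilon,\dots,\sqrt\varepsilon\big),\qquad S_t=\varepsilon+\sum_{i\le t}b_i\|g_i\|^2.\tag{2}$$

### A.1 Proof of Observation 1

Suppose an odd round starts at $(0,\pm\gamma/2)$. Its gradient is $(-1,0)$, so the next point is $(\eta/\sqrt{S_t},\pm\gamma/2)$, where the gradient is $(1,\pm1)$. Even rounds are never observed, so the preconditioner is unchanged and the iterate moves to $(0,\mp\gamma/2)$.

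By induction, (2) always holds and every iterate has $f\ge0$, while $f(\gamma/4,0)=-\gamma/4$. The outer products of four consecutive gradients sum to $\operatorname{diag}(4,2)$. ∎

### A.2 Proof of Theorem 2

Write $x=(z,y)$ and $y_*=\min\{1,\gamma/2\}$. Since $D=\sqrt5$, we have $y_*\ge w/3$. A *history* is a string $h=(b_1,\dots,b_{t-1})$ of positive probability with $t\le T$. We arrange for $z$ to identify the history and for $y$ to play the hiding game.

**Step 1: a strategy.** We fix a deterministic strategy for the game with $j=2$, a number $\nu\ge0$, and an interval $J$. Let $u_t=1$ if $t$ is the second round of a claim, and $u_t=0$ otherwise.

For (a), we may assume $W_2>0$. Take an optimal strategy, $\nu=0$, and $J=(0,\min\{1/4,1/(3\gamma T)\})$.

For (b), take an irrational $\nu\in(r+1,r+2)$ and $J=(y_*/(16\nu),\,y_*/(8\nu))$. Define the counter $N_t=\sum_{i\le t}(1-\nu u_i)$. Call round $t$ *ready* if $u_t=0$ and $N_{t-1}\ge0$. The strategy claims at every round that is both ready and blind, so it never fails.

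This counter stays bounded. Suppose a run of ready rounds begins with the counter below 1, as the first run does. Within $r$ rounds, the run ends in a claim or reaches $T$, and meanwhile the counter stays below $r+1$. After the claim's second round, the counter lies in $[2-\nu,\,r+2-\nu)\subset(-r,1)$. It then rises in unit steps, so the next run also begins below 1. Hence $|N_t|\le r+1$ for all $t$.

**Step 2: a coordinate that records the history.** Let $\phi(z)=-az+\tau z^2$, with $a\in J$ and $\tau\ge0$. Along a history $h$ of length $t-1$, start from $z_1=0$ and $S_0=\varepsilon$, and set
$$S_i=S_{i-1}+b_i\phi'(z_i)^2,\qquad z_{i+1}=z_i-\eta\,\frac{\phi'(z_i)+\nu au_i}{\sqrt{S_i}}.\tag{3}$$
Put $z(h)=z_t$. We choose $a$ and $\tau>0$ so that these values are distinct and lie in $[-\frac12,\frac12]$.

First take $\tau=0$. Let $n_k$ count the indices $i<t$ with $b_1+\dots+b_i=k$, and let $m_k$ count those among them with $u_i=1$. Then
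$$z(h)=\eta a\sum_{k=0}^{T}\frac{n_k-\nu m_k}{\sqrt{\varepsilon+ka^2}}.$$
Since $\nu$ is zero or irrational, the coefficients $n_k-\nu m_k$ determine the integers $n_k$, which in turn determine $h$.

The functions $a\mapsto(\varepsilon+ka^2)^{-1/2}$ are linearly independent. Indeed, their Taylor coefficients of order $2j$ equal $k^j$ times a nonzero constant independent of $k$, which gives a Vandermonde matrix. So for $h\ne h'$, the difference $z(h)-z(h')$ is a real-analytic function of $a$ that is not identically zero. There are finitely many pairs, so some $a\in J$ separates them all.

In (a), $|z(h)|\le\gamma aT\le1/3$. In (b), $z(h)=\sum_i\delta_i(N_i-N_{i-1})$ with $\delta_i=\eta a/\sqrt{S_i}$. These weights are nonincreasing, and they are at most $\eta$ because $b_1=1$. Summation by parts gives $|z(h)|\le\eta(r+1)\le1/3$.

By continuity, we can now fix $\tau\in(0,a/3]$ for which the values remain distinct and lie in $[-\frac12,\frac12]$. Let $\Delta\in(0,\frac12]$ be a lower bound on their spacing.

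**Step 3: the function.** Let $Z$ be the set of values $z(h)$ at histories where the strategy starts a claim. Choose $0<\beta<\min\{\tau\Delta^2,y_*/4\}$. In (a), also require $\beta\le y_*W_2/(4T)$. Define
$$f(z,y)=\phi(z)+\max\Big\{0,\ \ \frac y2-\beta-\nu a(1-z),\ \ \max_{\zeta\in Z}\Big[\beta-\frac y2-\tau(z-\zeta)^2\Big]\Big\}.$$
After $\phi$ is added, the first two pieces are convex and the pieces indexed by $\zeta$ are affine. So $f$ is convex. On $\mathcal K$, each piece has partial derivatives of magnitude at most $(\nu+2)a\le\frac12$ in $z$ and at most $\frac12$ in $y$. So $f$ is 1-Lipschitz there. Since $\phi$ decreases on $[-1,1]$ and $f(1,0)=\phi(1)$, we have $f^*=\phi(1)$.

At each point below, one piece is strictly largest, so $f$ is differentiable.

| Point | Active piece | Gradient |
|---|---|---|
| $(z(h),0)$ with $z(h)\notin Z$ | first | $(\phi'(z(h)),\ 0)$ |
| $(z(h),0)$ with $z(h)\in Z$ | $\zeta=z(h)$ | $(\phi'(z(h)),\ -\frac12)$ |
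| $(z(h),y_*)$ | second | $(\phi'(z(h))+\nu a,\ \frac12)$ |

**Step 4: the trajectory.** We argue by induction up to the first failed claim. Only unclaimed rounds are observed, and their gradients come from the first row of the table. Thus (2) holds, and the first coordinate follows (3).

On unclaimed rounds, $y$ stays at 0. The first round of a claim moves it to $\min\{1,\gamma/2\}=y_*$. The second returns it to $\max\{0,y_*-\gamma/2\}=0$. This completes the induction.

For (a), every successful claim produces an iterate with $y=y_*$, and every iterate has $y\ge0$. Hence $\mathbb E\bar y\ge y_*W_2/T$. Since $f-f^*\ge y/2-\beta$ on $\mathcal K$,
$$\mathbb E[f(\bar x)-f^*]\ge\frac{y_*W_2}{4T}\ge\frac{wW_2}{12T}.$$

For (b), no claim fails, so $z_t\le\frac12$ throughout. Therefore
$$f(x_t)-f^*\ge\phi(\tfrac12)-\phi(1)\ge\frac a4\ge\frac{w}{192(r+2)}\ge\frac w{600r}.\qquad∎$$

### A.3 Proof of Corollary 3

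For the first item, we count blind rounds.

- The periodic schedule has $s-2$ in each period.
- The jittered schedule has at least $\lceil s/2\rceil-2$ after each observation.
- The stratified schedule has at least $s-1-i$ in a block observed at position $i$. This averages to at least $(s-1)(s-2)/(2s)$ per block.
- A deterministic schedule with $K$ observations has at least $T-1-2K$ in total.

In each case (1) gives $W_2=\Omega(T)$.

For the second item, let $m=\lfloor s/8\rfloor$. There are at least $T/(4m)$ disjoint windows of length $2m$, so one of them contains at most $4m/s\le\frac12$ observations in expectation. Claiming its $m$ pairs gives $W_2\ge m/2$.

Both items now follow from Thm. 2(a). ∎

### A.4 Proof of Theorem 4

Let $n=s-2$ and $0<\mu\le s^{-2}$. Write $x=(z,y_0,\dots,y_n)$, with the convention $y_{n+1}=0$. Start at the origin of
$$\mathcal K=\Big\{z=\mu y_0,\quad 0\le y_0\le\tfrac1{4s},\quad 0\le y_i\le1\text{ for }1\le i\le n\Big\}.$$
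Take $f(x)=-z+F(y)$, where
$$F(y)=\frac12\|y\|^2+\frac12m(y)^2+\sum_{i=0}^n(y_i-y_{i+1})_+^2,\qquad m(y)=\sum_{i=0}^n\frac{y_i}{i+1}.$$

The smoothness constant is at most $1+\pi^2/6+8<11$. On $\mathcal K$, the strong convexity constant is at least $1/(1+\mu^2)$, and the gradient norm is at most $1+11\sqrt s$. The partial derivatives are
$$\partial_iF=y_i+\frac{m(y)}{i+1}+2(y_i-y_{i+1})_+-2(y_{i-1}-y_i)_+,$$
with the last term absent for $i=0$.

At the origin, $\nabla f=(-1,0,\dots,0)$. Suppose the first $k$ observations all occur there. By (2), the update during period $k$ is
$$y_0\leftarrow y_0+\gamma_k(\mu-\partial_0F),\qquad y_i\leftarrow y_i-\gamma\,\partial_iF\quad(i\ge1),$$
followed by clipping each coordinate to its interval, where
$$\gamma_k=\frac{\eta}{\sqrt\varepsilon+\mu^2\sqrt{\varepsilon+k}}.$$

**Lemma 9.** *If $\gamma^{s-2}\gamma_k\ge s^2$, then period $k+1$ also starts at the origin. Every iterate of period $k$ has $f-f^*\ge\mu^2/70$, and its last iterate has*
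$$f-f^*\ge\min\{1,\gamma^{s-2}\gamma_k\mu\}^2.$$

*Proof.* We follow a pulse that travels down the chain. Put $\delta=\mu\gamma_k$. The first step leads to $y=\xi_0e_0$ with $\xi_0=\min\{\delta,1/(4s)\}$. We claim that after step $j+1$, for $1\le j\le n$,
$$y=u_je_0+\xi_je_j,\qquad \xi_j\ge\min\{1,\gamma^j\xi_0\},\qquad u_j\le\min\{(j+1)\delta,\tfrac1{4s}\}.\tag{4}$$
The bound on $u_j$ holds because $\partial_0F\ge0$ on $\mathcal K$. Since $\gamma^j\ge4(j+1)^2$, statement (4) implies
$$u_j\le\frac{\xi_j}{4(j+1)},\qquad 4u_j\le m(y)\le\xi_j.$$

At $\xi_0e_0$ we have $\partial_1F=-\frac32\xi_0$ and $\partial_iF\ge0$ for $i\ge2$. This gives (4) for $j=1$. From a point satisfying (4), the next step acts as follows.

- Since $\partial_jF\ge3\xi_j$, coordinate $j$ is clipped to zero.
- If $j<n$, then $\partial_{j+1}F\le-\xi_j$, so $\xi_{j+1}\ge\min\{1,\gamma\xi_j\}$.
- Every other coordinate $i\ge1$ stays at zero. The only one with a negative term in its derivative is $i=1$, where $\partial_1F=m(y)/2-2u_j\ge0$.

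This proves (4) and shows that step $s$ clears $y_1,\dots,y_n$. As $\gamma^n\ge4s$, we also have
$$\xi_n\ge\min\{1,\gamma^n\delta\}\ge s^2\mu.$$
In step $s$, we have $\partial_0F\ge\xi_n/s\ge s\mu$. The unclipped value of $y_0$ is then at most $s\delta-\gamma_ks\mu=0$, so the iterate returns to the origin.

Every iterate of the period has $F(y)\ge2y_0^2$, and hence $f\ge-\mu y_0+2y_0^2\ge-\mu^2/8$. The feasible point $y=\mu(7e_0+2e_1)/25$ has $f=-0.14\mu^2$. So each gap is at least $0.015\mu^2\ge\mu^2/70$.

At the last iterate, $f\ge\frac32\xi_n^2-\mu u_n\ge\xi_n^2$, while $f^*\le0$. ∎

For (a), take $\mu=s^{-2}$. For $k\le\eta^2\gamma^{2s-4}$, the inequality $\gamma^{s-1}\ge4s^2$ gives
$$\frac{s^2}{\gamma_k}\le\frac{2s^2}{\gamma}+\frac{\sqrt k}{s^2\eta}\le\gamma^{s-2}.$$
So Lemma 9 applies to each of these periods by induction.

For (b), take $\mu^2=\min\{s^{-4},\sqrt{\varepsilon/(\varepsilon+K)}\}$. Then $\gamma_k\ge\gamma/2$ for all $k\le K$. Lemma 9 applies to every period and gives
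$$\mathrm{Regret}_T\ge K\min\{1,\gamma^{2s-2}\mu^2/4\}.$$
If $\mu=s^{-2}$, the minimum equals 1. Otherwise $\varepsilon<K$, so $\mu^2\ge\sqrt{\varepsilon/(2K)}$. Substituting $\sqrt\varepsilon=\eta/\gamma$ completes the proof. ∎

### A.5 Lemmas for the upper bounds

Let $\hat G_T=\sum_tb_tg_tg_t^\top$ be the observed covariance. Define
$$\Phi_t=\sum_{i=1}^{\ell}\big(\lambda_i(\tilde G_t)^{1/2}-\sqrt\varepsilon\big),\qquad c(g,H)=\max_{\|v\|\le D}\Big\{\langle g,v\rangle-\frac{\|v\|_H^2}{2\eta}\Big\}.$$
The function $c$ decreases as $H$ increases. For every vector $a$,
$$c(g,H)\le\frac\eta2\|a\|_{H^{-1}}^2+D\|g-a\|.\tag{5}$$

On an observed round, Alg. 1 gives the following identity, noted in [1]:
$$\tilde G_t=\tilde G_{t-1}+g_tg_t^\top+\rho_t(I-P_t).$$
Thus $H_t$ is nondecreasing and $\tilde G_T\succeq\hat G_T+\varepsilon I$.

The range $E$ of $P_t$ contains $g_t$ and the ranges of both sketches, each of which has rank below $\ell$. So on $E^\perp$, each of $\tilde G_{t-1}$ and $\tilde G_t$ acts as the scalar given by its $\ell$-th eigenvalue. Their restrictions to $E$ carry their top $\ell$ eigenvalues. We denote these restrictions by $A$ and $A_+=A+g_tg_t^\top$.

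**Lemma 10.** *For every sequence of bits and all gradients of norm at most $B$:*

1. $\mathrm{Regret}_T\le\frac{D^2}{2\eta}(\sqrt\varepsilon+\Phi_T)+\sum_tc(g_t,H_t)$.
2. $b_t\|g_t\|_{H_t^{-1}}^2\le2(\Phi_t-\Phi_{t-1})$.
3. $\sum_tb_t\|g_t\|_{H_{t-1}^{-1}}^2\le2\Phi_T+\ell B^2/\sqrt\varepsilon$.
4. $\Phi_T\le\min\{\operatorname{tr}\hat G_T^{1/2},\ (\ell\operatorname{tr}\hat G_T)^{1/2}\}$.

*Proof.* (1) For any $x^*\in\mathcal K$, optimality of $x_{t+1}$ gives the usual mirror descent inequality
$$\langle g_t,x_t-x^*\rangle\le\frac{\|x_t-x^*\|_{H_t}^2-\|x_{t+1}-x^*\|_{H_t}^2}{2\eta}+c(g_t,H_t).$$
After summing, it suffices to show that $\|H_t-H_{t-1}\|\le\Phi_t-\Phi_{t-1}$. On $E$, the increment is positive semidefinite with trace $\Phi_t-\Phi_{t-1}$. On $E^\perp$, it equals the increase in the $\ell$-th eigenvalue of $H_t$, which is no larger.

(2) Concavity of $\operatorname{tr}(\cdot)^{1/2}$ gives $\operatorname{tr}A^{1/2}\le\operatorname{tr}A_+^{1/2}-\frac12g_t^\top A_+^{-1/2}g_t$.

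(3) We have
$$g_t^\top(A^{-1/2}-A_+^{-1/2})g_t\le B^2\operatorname{tr}(A^{-1/2}-A_+^{-1/2}).$$
These traces telescope to at most $\ell/\sqrt\varepsilon$. Now add item 2.

(4) Put $\alpha_i=\lambda_i(\tilde G_T)-\varepsilon$ for $i\le\ell$, so that $\Phi_T\le\sum_i\sqrt{\alpha_i}$. Telescoping $\operatorname{tr}A_+-\operatorname{tr}A$ gives $\sum_i\alpha_i=\operatorname{tr}\hat G_T$. Also $\alpha_i\ge\lambda_i(\hat G_T)$. Hence $\alpha$, padded with zeros, majorizes the spectrum of $\hat G_T$. Concavity of the square root gives the first bound, and Cauchy–Schwarz gives the second. ∎

Item 3 deteriorates as $\varepsilon\to0$. The next lemma uses the bounded domain instead, as is done for scalar step sizes in [16].

**Lemma 11.** *If $\|g_t\|\le1$ for all $t$, then*
$$\sum_tb_t\,c(g_t,H_{t-1})\le\sqrt2\,\eta\,\Phi_T+10\ell w.$$

*Proof.* If $w=\gamma$, apply (5) with $a=g_t$ and then Lemma 10(3). It remains to prove the bound with $D$ in place of $w$.

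On an observed round, write $g=g_t$ and $q(x)=g^\top(A+x^2I)^{-1}g$. Let $\theta=\theta_t\in[0,1]$ be the least nonnegative number with $q(\theta)\le1$. Then $gg^\top\preceq A+\theta^2I$, and so $A_+\preceq2(A+\theta^2I)$.

Take $a=A(A+\theta^2I)^{-1}g$. Diagonalizing $A$ shows that $\|g-a\|^2\le\theta^2q(\theta)\le\theta^2$, and that
$$a^\top A^{-1/2}a\le g^\top(A+\theta^2I)^{-1/2}g\le\sqrt2\,g^\top A_+^{-1/2}g.$$
The last step uses operator monotonicity of the square root. By (5) and Lemma 10(2),
$$c(g,H_{t-1})\le\sqrt2\,\eta\,(\Phi_t-\Phi_{t-1})+D\theta_t.$$

To bound the sum of the $\theta_t$, consider the potential
$$\Psi_t=\sum_{i=1}^\ell\int_0^1\log\frac{\lambda_i(\tilde G_t)+x^2}{\lambda_i(\tilde G_t)+2}\,dx.$$
Each fraction lies in $[x^2/2,1]$, so $-(2+\log2)\ell\le\Psi_t\le0$. By the matrix determinant lemma,
$$\Psi_t-\Psi_{t-1}=\int_0^1\log\frac{1+q(x)}{1+q(\sqrt2)}\,dx\ge\theta_t\log\frac43.$$
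Here the integrand is nonnegative, $q(x)>1$ for $x<\theta_t$, and $q(\sqrt2)\le\frac12$. Therefore
$$\sum_tb_t\theta_t\le\frac{(2+\log2)\,\ell}{\log(4/3)}<10\ell.\qquad∎$$

### A.6 Proof of Theorem 5

Consider a period beginning at round $t$, and condition on all earlier losses. The preconditioner equals $H_t$ throughout the period. Put $\alpha_j=\|g_{t+j}\|_{H_t^{-1}}$ for $0\le j<s$.

Step $t+j$ has $H_t$-norm at most $\eta\alpha_j$. Since $H_t\succeq H_{t-1}\succeq\sqrt\varepsilon I$, smoothness gives
$$\alpha_j\le\|\nabla f_{t+j}(x_t)\|_{H_{t-1}^{-1}}+\gamma L\sum_{i<j}\alpha_i.$$
The losses are i.i.d., so the first term has the same conditional $L^2$ norm $\sigma$ for every $j$. By Minkowski's inequality and induction, $\alpha_j$ has conditional $L^2$ norm at most $(1+\gamma L)^j\sigma$.

Taking $j=0$ shows that $\sigma^2$ is the conditional mean of $\|g_t\|^2_{H_{t-1}^{-1}}$. Summing over periods and using (5) and Lemma 10(3),
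$$\mathbb E\sum_tc(g_t,H_t)\le\frac{\eta M}2\,\mathbb E\sum_tb_t\|g_t\|_{H_{t-1}^{-1}}^2\le\eta M\,\mathbb E\Phi_T+\frac{\gamma\ell MB^2}2.$$
Finally, apply Lemma 10(1) together with $\Phi_T\le B\sqrt{\ell K}$. ∎

### A.7 Proof of Theorem 6

We have $c(g_t,H_t)\le c(g_t,H_{t-1})$, and the latter quantity is independent of $b_t$. Its expectation therefore equals $s\,\mathbb E[b_t\,c(g_t,H_{t-1})]$. Lemmas 10 and 11 give
$$\mathbb E\,\mathrm{Regret}_T\le\Big(\frac{D^2}{2\eta}+\sqrt2\,s\eta\Big)\mathbb E\Phi_T+\frac{D^2\sqrt\varepsilon}{2\eta}+10s\ell w.\tag{6}$$
By Lemma 10(4), $\mathbb E\Phi_T\le\sqrt{\ell T/s}$.

It remains to compare $\hat G_T$ with $G_T$, which itself depends on the coins. We use an argument familiar from noncommutative martingale inequalities [17]. For $\zeta>0$, let $Q_t=(G_t+\zeta I)^{1/2}$. By Cauchy–Schwarz and monotonicity,
$$\big(\operatorname{tr}\hat G_T^{1/2}\big)^2\le\operatorname{tr}Q_T\cdot\operatorname{tr}(\hat G_TQ_T^{-1})\le\operatorname{tr}Q_T\cdot\sum_tb_t\,g_t^\top Q_t^{-1}g_t.$$
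The bit $b_t$ is independent of $(g_t,Q_t)$. As in Lemma 10(2), we have $\sum_tg_t^\top Q_t^{-1}g_t\le2\operatorname{tr}Q_T$. So the last sum has mean at most $\frac2s\,\mathbb E\operatorname{tr}Q_T$.

Take square roots, apply Cauchy–Schwarz to the expectation, and let $\zeta\to0$. This yields
$$\mathbb E\Phi_T\le\mathbb E\operatorname{tr}\hat G_T^{1/2}\le\sqrt{2/s}\ \mathbb E\operatorname{tr}G_T^{1/2}.$$
Substituting both bounds on $\mathbb E\Phi_T$ and $\eta=D/\sqrt{2s}$ into (6) proves the theorem. ∎

### A.8 Proof of Theorem 7

*Lower bound.* Let $v=\min\{1,\gamma\}$, and follow an optimal strategy for the game with $j=1$. Use the loss $|y-v/2|$ on claimed rounds and zero on all others. Until a claim fails, $H_t=\sqrt\varepsilon I$, and the claimed rounds move $y$ alternately to $v$ and to 0. Each costs $v/2$, while the comparator $y=v/2$ pays nothing. So the expected regret is at least $vW_1/2$.

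*Upper bound.* Fix an integer $1\le m\le T$ and let $p=1/(2m)$. Call a round *quiet* if its conditional probability of being observed is at most $p$.

Consider a window of at most $m$ rounds, of which $N$ are quiet. A player who claims all $N$ fails with probability at most $p\,\mathbb EN$, and loses at most $m$ claims on failure. Hence $W_1\ge(1-mp)\,\mathbb EN=\mathbb EN/2$. Summing over windows, there are at most $4W_1T/m$ quiet rounds in expectation. Each has $c(g_t,H_t)\le D$.

On the other rounds, use auxiliary coins to define bits $b'_t\le b_t$ with conditional mean $p$. Set $b'_t=0$ on quiet rounds. Then $\varepsilon I+\sum_{i\le t}b'_ig_ig_i^\top\preceq\tilde G_t$. Applying the computation of Lemma 10(3) to this smaller sequence, with $E=\mathbb R^d$, gives
$$\mathbb E\sum_{t\text{ not quiet}}c(g_t,H_t)\le\frac\eta{2p}\,\mathbb E\sum_tb'_t\|g_t\|^2_{H_{t-1}^{-1}}\le\frac\eta{2p}\Big(2\sqrt{dpT}+\frac d{\sqrt\varepsilon}\Big).$$

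Since $\Phi_T\le\sqrt{\ell T}$, Lemma 10(1) bounds the expected regret by $O(W_1T/m+\sqrt{mT})$. Choose $m=\lceil T^{1/3}\max\{1,W_1\}^{2/3}\rceil$. ∎

### A.9 Proof of Corollary 8

Restrict the decision to diagonal matrices, and let the loss depend only on the diagonal. While all observed gradients are multiples of $e_1e_1^\top$, both sketched factors equal $\operatorname{diag}(S_t,\varepsilon,\dots,\varepsilon)$. On diagonal matrices, the Shampoo preconditioner is then exactly (2). The lower-bound proofs therefore apply unchanged.

For the upper bound, let $H_t=\tilde L_t^{1/4}\otimes\tilde R_t^{1/4}$. The proof of [1, Thm. 5], applied to the observed gradients, shows that $H_t$ is nondecreasing and that
$$\sum_tb_t\|g_t\|^2_{H_t^{-1}}\le2r_0\operatorname{tr}H_T.$$
The mirror descent inequality gives $\mathrm{Regret}_T\le\frac{D^2}{2\eta}\operatorname{tr}H_T+\sum_tc(g_t,H_{t-1})$. By the definition of $c$,
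$$c(g_t,H_{t-1})\le\frac\eta2\|g_t\|^2_{H_t^{-1}}+\frac{D^2}{2\eta}\operatorname{tr}(H_t-H_{t-1}).$$
Weighting the observed rounds by $s$, as in Sec. A.7, yields
$$\mathbb E\,\mathrm{Regret}_T\le(s+1)\Big(\frac{D^2}{2\eta}+\eta r_0\Big)\mathbb E\operatorname{tr}H_T,$$
which is the stated bound.

Finally, discounting replaces $k$ in the formula for $\gamma_k$ by $\sum_{i<k}\beta_2^i\le(1-\beta_2)^{-1}$. Under the stated condition, the hypothesis of Lemma 9 then holds in every period. ∎
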